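# Short Proofs of the Invariance and Compatibility Theorems for Markov–Bernoulli Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**— The Markov–Bernoulli random fields of Idier and Goussard are built from one probability measure on a cell of four binary variables. Two theorems govern their marginals. On a grid with at least three rows and two columns, all complete cells have the same distribution if and only if the cell measure is separable. For a nondegenerate field, a finite set of sites is compatible with all its finite supersets if and only if it is convex. Short, self-contained proofs of both theorems are given. The first follows from a half-turn of the grid. Both directions of the second follow from multiplying out one product. For nondegenerate fields, the argument also identifies exactly which supersets break compatibility, and shows that the all-zero configuration always detects the failure.

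**Index Terms**— Markov–Bernoulli random fields, unilateral fields, mutual compatibility, convexity, loop series.

## I. INTRODUCTION

RESTRICTING a Markov random field to part of its lattice usually destroys the form of its distribution. Exceptions are useful as priors, since they do not depend on the observation window. Pickard [2] constructed such fields on rectangular lattices, and Goutsias [3] studied the property under the name of mutual compatibility.

Idier and Goussard [1] carried these ideas over to layered media by introducing Markov–Bernoulli random fields (MBRF's). Their *invariance theorem* [1, Theorem 1] says when the field reproduces its generating measure on every cell. Their *compatibility theorem* [1, Theorem 3], the harder of the two, identifies the compatible subsets with the convex ones.

The only earlier proofs known to us are those of [1]. Invariance is obtained there by carrying five identities from column to column. For compatibility, the two directions use different methods. Sufficiency rests on three auxiliary properties of boundaries, and removes one site at a time, with cases according to its type and side. Necessity selects a shortest path violating convexity, analyzes how it attaches to the set, factors out a Markov chain, and determines the rank of a product of transition matrices.

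This paper proves both theorems more directly, under the hypotheses that the original proofs require. For invariance, a symmetry exchanges the last column with the first, where the claim holds by definition. For compatibility, the difference between the two distributions to be compared is written as a finite sum. Each nonzero term contains a path that leaves the set and returns to it. Conversely, for a nondegenerate MBRF at the all-zero configuration, each such path gives a positive term and no term is negative.

The tools have precedents. Reversal is a classical way to establish stationarity [4]; see [5] for reversibility in probabilistic cellular automata. The sum is a form of the loop series of Chertkov and Chernyak [6]. Its derivation through centered variables is due to Sudderth, Wainwright, and Willsky [7], who also used termwise positivity, and to Watanabe and Fukumizu [8], who treat factor graphs and marginals. What is added here is the observation that separability forces the terms of this series to follow left-to-right paths, and that MBRF's have positive cell coefficients in the nondegenerate case. No result of [1]–[8] is used in the proofs.

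Section II defines the model. Section III states the theorems and derives two corollaries, and Section IV concludes. The two main proofs are in Appendices A and B, which can be read independently.

## II. THE LAYER BOUNDARY MODEL

The model is that of [1], in lighter notation.

### A. Sites, Cells, and Paths

The lattice $\Lambda_\infty$ has a *location site* at each $(i,j)\in\mathbb Z^2$, with abscissa $j$. For $d\in\{-1,0,1\}$, it also has a *transition site* $e$ of type $d$ between $u=(i,j)$ and $v=(i+d,j+1)$, with abscissa $j+\frac12$. We then write $u\to e\to v$. Each site $s$ carries a variable $x_s\in\{0,1\}$.

For a location $v$, let $N^l(v)$ be the set of three transitions entering $v$, and $N^r(v)$ the set of three leaving it. The *left cell* and *right cell* of $v$ are $\{v\}\cup N^l(v)$ and $\{v\}\cup N^r(v)$. These are the maximal cliques of [1]. Every site lies in exactly two cells, one extending to its left and the other to its right.

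An *admissible path* is a sequence $s_1\to\cdots\to s_N$ with $N\ge1$. The abscissa increases by $\frac12$ at each step.

*Definition 1:* A *detour* of a finite set $A$ is an admissible path with both ends in $A$ and at least one site outside $A$. The set $A$ is *convex* if it has no detour.

### B. The Measure $\tau$

Let $\tau(q,t)$ be a probability measure on $\{0,1\}^4$, where $q$ is the location variable of a cell and $t=(t_{-1},t_0,t_1)$ lists its transition variables by type. For a subset $D$ of a cell, $\tau(x_D)$ denotes the corresponding marginal. The mean $m_s=\tau(x_s=1)$ is written $\lambda$ for a location and $\mu_d$ for a transition of type $d$. The product measure with these means is

$$\pi(x_B)=\prod_{s\in B}\tau(x_s).$$

*Definition 2:* The measure $\tau$ is *separable* if $\tau(t)=\tau(t_{-1})\tau(t_0)\tau(t_1)$. It *defines an MBRF* if it is separable and

$$\tau(q=0,\ t\neq0)=0. \tag{1}$$

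The MBRF is *nondegenerate* if $\lambda$ and the three $\mu_d$ lie strictly between $0$ and $1$.

With the parameter $\epsilon=\tau(q=1\mid t=0)$ of [1], one has $1-\lambda=(1-\epsilon)\prod_d(1-\mu_d)$. Nondegeneracy thus means $0<\mu_d<1$ for each $d$ and $0\le\epsilon<1$.

### C. Fields on Finite Sets

*1) Rectangles:* Let $\Lambda=\Lambda(I,J)$ consist of the locations with $1\le i\le I$ and $1\le j\le J$, together with the transitions joining two of them. For any $\tau$, sampling from left to right defines the field [1, eq. (6)]

$$P(x)=\prod_{\text{locations }v\in\Lambda}\tau\big(x_v\mid x_{N^l(v)\cap\Lambda}\big)\,\tau\big(x_{N^r(v)\cap\Lambda}\mid x_v\big). \tag{2}$$

Conditional distributions given null events are chosen arbitrarily.

*2) Arbitrary Finite Sets:* For separable $\tau$ and finite $\Lambda$, put $P_\Lambda(x)=0$ if $\pi(x)=0$, and otherwise

$$P_\Lambda(x)=\pi(x)\prod_{\text{cells }C}R_{C\cap\Lambda}(x),\qquad R_D(x)=\frac{\tau(x_D)}{\pi(x_D)},\quad R_\emptyset=1. \tag{3}$$

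Since each site lies in two cells, this equals $\prod_C\tau(x_{C\cap\Lambda})/\prod_{s\in\Lambda}\tau(x_s)$, which is the definition used in [1, eq. (14) and Appendix C]. We do not assume that $P_\Lambda$ has total mass one. This will be the case $A=\emptyset$ of Theorem 2.

*3) Agreement of the Definitions:* For separable $\tau$, (2) and (3) coincide on rectangles. Suppose that $\pi(x)>0$, and let $C,C'$ be the left and right cells of $v$. The two factors of (2) at $v$ are then $\tau(x_v)R_{C\cap\Lambda}$ and $\pi(x_{N^r(v)\cap\Lambda})R_{C'\cap\Lambda}$, and their product over $v$ is (3). If $\pi(x)=0$, the factor of (2) that generates a leftmost site $s$ with $\tau(x_s)=0$ vanishes.

## III. MARGINALS OF THE MODEL

### A. Invariance on Cells

*Theorem 1 ([1, Theorem 1]):* Let $\tau$ be arbitrary, and let $I\ge3$ and $J\ge2$. The left and right cells contained in $\Lambda=\Lambda(I,J)$ all have one common distribution under $P$ if and only if $\tau$ is separable. For separable $\tau$ and any $I,J\ge1$, the marginal of $P$ on $C\cap\Lambda$ is $\tau(x_{C\cap\Lambda})$ for every cell $C$.

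*Proof:* See Appendix A.

*Remark:* The condition $I\ge3$, $J\ge2$ says only that the rectangle contains a complete cell.

### B. Compatible Subsets

*Definition 3:* A finite set $A$ is *compatible* if, for every finite $\Lambda\supset A$, the marginal of $P_\Lambda$ on $A$ is $P_A$.

*Theorem 2:* Let $\tau$ be separable, and let $A\subset\Lambda$ be finite.

a) If $\Lambda$ contains no detour of $A$, then the marginal of $P_\Lambda$ on $A$ is $P_A$.

b) If $\Lambda$ contains a detour of $A$ and $\tau$ defines a nondegenerate MBRF, then $P_\Lambda(x_A=0)>P_A(x_A=0)$.

In particular, convex sets are compatible for every separable $\tau$. For a nondegenerate MBRF, a finite set is compatible if and only if it is convex.

*Proof:* See Appendix B.

*Remark:* The last assertion is [1, Theorem 3]. The condition $\mu_d\neq0$ appears there at the end of the proof, and $\lambda<1$ is tacit. Nothing is lost by assuming nondegeneracy, because the equivalence fails for every degenerate MBRF (see the end of Appendix B).

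### C. Columns and the Infinite Lattice

*Corollary 1 (cf. [1, Corollary 1]):* If $\tau$ is separable, the variables of $\Lambda$ with any given abscissa are independent under $P_\Lambda$, with means $m_s$.

*Proof:* Their sites form a convex set $A$. Each $R_{C\cap A}$ equals $1$ by separability, so $P_A=\pi$. Apply Theorem 2a. ∎

*Corollary 2:* If $\tau$ is separable, there is a unique field $P_\infty$ on $\Lambda_\infty$ with marginal $P_A$ on every finite convex set $A$. For a nondegenerate MBRF, its marginal on every finite nonconvex set $A$ differs from $P_A$.

*Proof:* For finite $A$, let $H(A)$ be the union of the admissible paths with both ends in $A$. This set is finite and contains $A$. It is convex, because a path between two of its sites extends to a path between two sites of $A$. Hence $\Lambda_\infty$ is an increasing union of finite convex sets. Their distributions are consistent by Theorem 2a, and Kolmogorov's extension theorem gives the first claim. For the second, apply Theorem 2b with $\Lambda=H(A)$. ∎

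The existence of $P_\infty$ is obtained by the same extension argument in [1, Section II-G].

## IV. CONCLUSION

Both theorems can be read from the product (3). Its symmetry gives invariance without the column-by-column identities. This gain is modest, since the original proof was already elementary.

The larger gain concerns compatibility. One expansion of (3) replaces the boundary properties, the case-by-case elimination, the shortest-path analysis, and the rank argument. For nondegenerate MBRF's it also settles each pair $A\subset\Lambda$, whereas [1] constructs one incompatible superset for each nonconvex $A$. The conjecture of [1] on Pickard fields is not addressed here.

## APPENDIX A
## PROOF OF THEOREM 1

In this appendix, cells are intersected with the rectangle, and "law $\tau$" means the corresponding marginal of $\tau$. By the sampling rule (2), the right cells of the first column are independent and have law $\tau$.

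- *Necessary condition:* The common distribution must be $\tau$, since this is the law of the right cell of $(2,1)$. The three transitions in the left cell of $(2,2)$ belong to three different right cells of the first column, so they are independent. Hence $\tau$ is separable.

- *Sufficient condition:* Fix $j\le J$. Stopping the sampling at column $j$ gives the field on $\Lambda(I,j)$. The half-turn $(i,k)\mapsto(I+1-i,\ j+1-k)$ of this rectangle preserves transition types and exchanges left and right cells. It therefore preserves (3). It sends the right cells of column $1$ to the left cells of column $j$, so the latter have law $\tau$. In particular, each location $v$ of column $j$ has law $\tau(q)$. Its outgoing transitions in $\Lambda(I,J)$ are drawn from $\tau(\,\cdot\mid x_v)$, so its right cell has law $\tau$ too. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Both distributions on $A$ vanish where $\pi(x_A)=0$, so we work on the support of $\pi$. Averages, denoted by $E$, are taken under $\pi$. Put

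$$z_s=m_s-x_s,\qquad z^S=\prod_{s\in S}z_s,$$

so that $Ez_s=0$ and $Ez_s^2=m_s(1-m_s)$. Any function of finitely many binary variables is a linear combination of the monomials $z^S$. Averaging over $x_s$ deletes the monomials with $s\in S$ and leaves the others unchanged.

*Definition 4:* A *link* is a subset of a cell that contains its location and at least one of its transitions. Each link lies in exactly one cell.

*Property 1:* If $\tau$ is separable, there are constants $c_S$ such that, for every subset $D$ of a cell,

$$R_D=1+\sum_{\text{links }S\subset D}c_S\,z^S. \tag{B.1}$$

For a nondegenerate MBRF, every $c_S$ is positive.

*Proof:* Let $C$ be a cell with location $v$. By separability, $R_C=\tau(q,t)/(\tau(q)\tau(t))$. Its average over $q$ is $1$, so $R_C=1+z_v\,g(t)$ for some function $g$. Its average over $t$ is also $1$, so the constant term of $g$ contributes nothing. This is (B.1) for $D=C$. Averaging over $C\setminus D$ gives (B.1) for any $D\subset C$.

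For a nondegenerate MBRF, set $q=0$ and use (1):

$$1+\lambda g(t)=\frac{\mathbf 1\{t=0\}}{\tau(t=0)}=\prod_{s\in C\setminus\{v\}}\Big(1+\frac{z_s}{1-m_s}\Big).$$

Thus $c_S=\lambda^{-1}\prod_{s\in S\setminus\{v\}}(1-m_s)^{-1}>0$. ∎

*Proof of Theorem 2:* Insert (B.1) into (3) and multiply out. The terms are indexed by the families $F$ of links contained in $\Lambda$, with at most one link per cell. Let $k_s\in\{0,1,2\}$ be the number of links of $F$ containing $s$, and call $s$ *covered* if $k_s>0$. Summing over the variables outside $A$ gives

$$\frac{P_\Lambda(x_A)}{\pi(x_A)}=\sum_Fw(F),\qquad w(F)=\prod_{S\in F}c_S\ \prod_{s\in A}z_s^{k_s}\prod_{s\in\Lambda\setminus A}E\big[z_s^{k_s}\big].$$

The families that cover only sites of $A$ make up the same expansion of $P_A(x_A)/\pi(x_A)$. Therefore

$$P_\Lambda(x_A)-P_A(x_A)=\pi(x_A)\sum_{F\text{ covers a site outside }A}w(F). \tag{B.2}$$

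- *Part a) (sufficient condition):* Suppose that a family $F$ in (B.2) has $w(F)\neq0$. Since $Ez_s=0$, each covered site $s\notin A$ has $k_s=2$. Such a site lies in a link of each of its two cells, so by Definition 4 there are covered sites $s',s''$ with $s'\to s\to s''$. Start at a covered site outside $A$, and step to the right through covered sites for as long as the current site is outside $A$. The abscissa increases and $\Lambda$ is finite, so the walk reaches $A$. The same holds to the left. The two walks form a detour in $\Lambda$. Hence, if there is no such detour, (B.2) vanishes.

- *Part b) (necessary condition):* Take $x_A=0$. Then $z_s=m_s>0$ on $A$. Also $c_S>0$, $Ez_s=0$, and $Ez_s^2>0$. Hence every $w(F)$ is nonnegative, and it is positive unless $k_s=1$ for some $s\notin A$. Given a detour $s_1\to\cdots\to s_N$ in $\Lambda$, let $F$ consist of the links $\{s_n,s_{n+1}\}$, $1\le n<N$. They lie in distinct cells, since a cell occupies only two consecutive abscissas. This family covers a site outside $A$, and $k_s=1$ only at $s_1,s_N\in A$. Hence (B.2) is positive.

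The final assertions follow. A convex set satisfies a) for every $\Lambda$. For a nonconvex set $A$, apply b) to the union of $A$ with any one of its detours. ∎

*Remark (Degenerate Fields):* Suppose that $\lambda$ or some $\mu_d$ equals $0$ or $1$. Choose $u\to e\to v$, with $e$ a transition, such that $z_u$ or $z_e$ vanishes on the support of $\pi$. The set $A=\{u,v\}$ is not convex, and $u\to e\to v$ is its only detour. By the argument for a), a nonzero term of (B.2) would cover both $u$ and $e$, and so would contain a zero factor. Thus $A$ is compatible, and nondegeneracy cannot be omitted from the equivalence.

## REFERENCES

[1] J. Idier and Y. Goussard, "Markov modeling for Bayesian restoration of two-dimensional layered structures," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1356–1373, 1993.

[2] D. K. Pickard, "Unilateral Markov fields," *Adv. Appl. Probab.*, vol. 12, pp. 655–671, 1980.

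[3] J. Goutsias, "Mutually compatible Gibbs random fields," *IEEE Trans. Inform. Theory*, vol. 35, pp. 1233–1249, 1989.

[4] F. P. Kelly, *Reversibility and Stochastic Networks*. Chichester: Wiley, 1979.

[5] J. Casse and I. Marcovici, "Probabilistic cellular automata with memory two: Invariant laws and multidirectional reversibility," arXiv:1710.05490, 2017.

[6] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, P06009, 2006.

[7] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky, "Loop series and Bethe variational bounds in attractive graphical models," in *Advances in Neural Information Processing Systems 20*, 2007, pp. 1425–1432.

[8] Y. Watanabe and K. Fukumizu, "Graph polynomials and approximation of partition functions with loopy belief propagation," arXiv:0903.4527, 2009.
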